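# Loss of Memory in Histogram Weighting for Stationary Sources of Infinite Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histogram weighting mixes Markov models of all orders over all quantization levels. It is known to predict every stationary ergodic source whose divergence rate from the reference measure is finite. We ask what it learns when the rate is infinite, and find that it gives up memory for resolution. Let $D_i$ be the divergence of the $i$-bit marginal, and $I_k$ the information that $k$ past values carry about the next one. For a class of mixing sources, if $D_i$ grows like $\gamma\ln i+c$, the predictor converges to the Markov approximation whose order maximizes $I_k-\gamma\ln(k+1)$. With the usual weights, all sources with a given marginal density and $I_\infty<\infty$ are predicted if and only if $D_{2i}-D_i\to0$. The weights $\exp(-2^{\lambda i})$ protect memory of length $k$ if and only if $\lambda\ge k+1$. One steeper choice of weights needs no entropy condition at all.

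## I. Introduction

Suppose that we must announce a distribution for the next value of a sequence, knowing only that the source is stationary. On a finite alphabet, universal coding solves this problem: a mixture of Markov models of all orders predicts every stationary ergodic source in the Cesàro sense [2]. For real values, Ryabko [3] ran a universal code on each of a sequence of finer and finer histograms and mixed the results. Suzuki [1] formulated this *histogram weighting* for a general reference measure $\eta$, stressed that any positive weights will do, and left their choice as a future topic.

The strongest guarantee we know is due to Dębowski [4]. The approximation hypothesis of [1], [3] is automatic, and the method works whenever the divergence rate of the source from $\eta$ is finite. Two questions remain:

1. Finiteness of the rate depends on the tails of the unknown source. What does the mixture learn when the rate is infinite?
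2. Are the weights still immaterial in that case?

One might expect bad tails to spoil only the prediction of rare values. In fact they can spoil the prediction of the first bit.

**Example 1.** Let $\eta$ be the standard normal law, with its dyadic quantile cells as bins and the weights of [4]. Let the signs of the data form a Markov chain that flips with probability $0.99$, and let the absolute values be i.i.d. and independent of the signs. If the marginal is normal, the mixture learns that the signs alternate. If the marginal is Cauchy, we will see that the predicted probability of a positive sign converges to $1/2$.

Theorem 1 identifies the Markov order that the mixture selects and the limit of its predictions. Theorem 2 replaces finiteness of the marginal divergence by a strictly weaker condition that is necessary and sufficient. Theorems 3 and 4 show how the weights control the loss of memory.

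The closest analyses of such mixtures concern overfitting. Diaconis and Freedman [6] and Coram and Lalley [7] compare likelihoods of models whose size is near the sample size, and we borrow that point of view. Csiszár and Shields [8] show that the Krichevsky–Trofimov criterion can overestimate a Markov order. The failure found here is underestimation, and it arises from competition between levels and orders. Shalizi's theory [9] ranks hypotheses by finite divergence rates, whereas here every histogram model has infinite rate. Rapidly decreasing weights are a standard device in posterior consistency [10]. Weakly consistent predictors of a different kind exist for all stationary sources [11], [12]. The point of Theorem 4 is that histogram weighting itself can achieve this, together with consistency in variation.

Section II defines the mixture and explains the idea. Section III recalls the finite case and two standard tools. Section IV proves the main result, and Section V applies it to examples. Section VI treats on-line prediction, and Section VII the weights. Section VIII concludes. Routine estimates are proved in the Appendix.

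## II. The Idea: Resolution against Memory

A *source* is a stationary process $(X_t)_{t\in\mathbb Z}$ in $[0,1)$, observed from $t=1$ on. Its marginal is $\pi$, and $\eta$ is Lebesgue measure. A reference with a continuous, strictly increasing distribution function and quantile bins reduces to this case by applying that function.

Let $A_i$ be the partition into $2^i$ dyadic cells, and $s_i(x)$ the cell containing $x$. For $i,k\ge0$, the model of *level* $i$ and *order* $k$ uses the context $c_t=(s_i(X_{t-k}),\dots,s_i(X_{t-1}))$ and the counts
$$N_t^{i,k}(B)=\#\{u: k<u<t,\ c_u=c_t,\ X_u\in B\},\qquad N_t^{i,k}=N_t^{i,k}([0,1)).$$
Its prediction $\nu_t^{i,k}$ for $X_t$ has density
$$q_t^{i,k}(x)=\frac{1+N_t^{i,k}(s_i(x))/\alpha}{1+N_t^{i,k}/(\alpha2^i)}.\tag{1}$$
Here $0<\alpha\le1$ is fixed. The value $1/2$ gives the Krichevsky–Trofimov rule used in [3], and $1$ gives the Laplace rule used in [4].

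Let $(\omega_i)$ and $(w_k)$ be positive probability vectors. For a set $S$ of models put
$$g_n^{i,k}=\prod_{t=1}^nq_t^{i,k}(X_t),\qquad g_n(S)=\sum_{(i,k)\in S}\omega_iw_k\,g_n^{i,k},$$
and let $g_n$ be the sum over all models. The posterior probability of $S$ is $g_n(S)/g_n$. The prediction $\nu_{n+1}$ of the mixture is the posterior average of the $\nu_{n+1}^{i,k}$. We call the weights *moderate* if $\ln(1/\omega_i)\le2^{o(i)}$. This includes polynomial and geometric weights, and those of [3], [4].

Let $\mu_t^{(k)}$ be the conditional law of $X_t$ given $X_{t-k}^{t-1}$, for $0\le k\le\infty$, and put $\mu_t=\mu_t^{(t-1)}$. Write $\sigma(r)=\int r\,d\sigma$ and $\|\sigma\|=\sup_B|\sigma(B)|$. As in [1, Theorem 2], the mixture *predicts* the source if
$$\frac1n\sum_{t=1}^nE|\nu_t(r)-\mu_t(r)|\to0\tag{2}$$
for every bounded measurable $r$. It predicts *in variation* if $\frac1n\sum_{t\le n}E\|\nu_t-\mu_t\|\to0$.

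The histogram $\sigma^{[i]}$ of a measure $\sigma$ spreads its mass uniformly within each cell of $A_i$. Let $f_i$ be the density of $\pi^{[i]}$. Using natural logarithms, put
$$D_i=E\ln f_i(X_0),\qquad I_k=I(X_0;X_{-k}^{-1}),\qquad I=I_\infty=\lim_kI_k,\qquad \ell=\log_2n.$$
The sequence $D_i=D(\pi^{[i]}\|\eta)$ is nondecreasing. For real $x$ we write $D_x=D_{\lfloor x\rfloor}$.

The idea is the following heuristic. The model $(i,k)$ has about $2^{i(k+1)}$ parameters, so order $k$ can be learned only up to level $\ell/(k+1)$. Its log-likelihood per letter should therefore be about
$$I_k+D_{\ell/(k+1)}.$$
If $D_i$ is bounded, the second term eventually ceases to depend on $k$. Otherwise it can penalize memory by an amount that never vanishes.

## III. Sources of Finite Divergence

Let $\mu^n$ be the law of $X_1^n$. By the chain rule, the divergence rate is
$$\lim_n\frac1nD(\mu^n\|\eta^n)=\lim_iD_i+I.$$

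**Proposition 1** ([1], [3], [4, Theorem 5]). If the source is ergodic and this rate is finite, then $\frac1nD(\mu^n\|g_n\,d\eta^n)\to0$ for any positive weights. By Pinsker's inequality, the source is then predicted in variation.

**Proposition 2** (Barron [5]). If the source is ergodic and $I<\infty$, then $\Phi_n=\frac{d\mu^n}{d\pi^n}(X_1^n)$ satisfies $\frac1n\ln\Phi_n\to I$ almost surely.

Two standard tools survive when $D_i\to\infty$. The first is a redundancy bound.

**Lemma 1.** Let $M=2^{i(k+1)}$. For each context $c$ of the model $(i,k)$, let $h(\cdot|c)$ be a probability density that is constant on the cells of $A_i$. Then, for every data sequence,
$$\ln g_n^{i,k}\ge\sum_{t=k+1}^n\ln h(X_t|c_t)-CM\ln(2+n/M),$$
where $C$ depends only on $\alpha$.

Let $I_{j,k}$ be the analogue of $I_k$ for the process $s_j(X_t)$, and let $P_{j,k}$ be the order-$k$ transition probability of that process. Then $I_{j,k}\uparrow I_k$ and $I_{j,j}\uparrow I$ as $j\to\infty$. For $j\le i$ we will use Lemma 1 with
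$$h(x|c)=f_i(x)\frac{P_{j,k}(s_j(x)|c)}{\pi(s_j(x))},\qquad\text{for which}\qquad E\ln h(X_t|c_t)=D_i+I_{j,k}.\tag{3}$$

The second tool is Barron's change-of-measure argument. *Predictable* at time $t$ means determined by $X_1^{t-1}$, and $o_P(1)$ denotes a term that tends to zero in probability.

**Lemma 2.** Let the source be ergodic with $I<\infty$. For each $n$, let $l_1,\dots,l_n$ be predictable levels. For $m$ in a countable set, let $h_t^m\ge0$ be predictable functions, constant on the cells of $A_{l_t}$, with $\int h_t^m\,d\eta\le1+\kappa_n$, where $\kappa_n\to0$. If $v_m\ge0$ and $\sum_mv_m\le1$, then
$$\frac1n\ln\sum_mv_m\prod_{t=1}^nh_t^m(X_t)\le\frac1n\sum_{t=1}^n\ln f_{l_t}(X_t)+I+o_P(1).$$

*Proof.* Let $Z=\sum_mv_m\prod_t(h_t^m/f_{l_t})(X_t)$. Since $\int(h_t^m/f_{l_t})\,d\pi\le1+\kappa_n$, we have $E[Z/\Phi_n]\le\int Z\,d\pi^n\le(1+\kappa_n)^n$. Apply Markov's inequality and Proposition 2. ∎

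We also need two consequences of martingale convergence. If $\pi$ has a density, then $\ln(f_{i+1}/f_i)$ is at most $\ln2$ and tends to zero $\pi$-a.s. Fatou's lemma gives
$$D_{i+1}-D_i\to0,\qquad\text{and hence}\qquad D_i=o(i).\tag{4}$$
If moreover $I<\infty$, then $\mu_0^{(\infty)}\ll\pi\ll\eta$ a.s., and by convexity
$$\varepsilon_j:=\sup_kE\big\|(\mu_0^{(k)})^{[j]}-\mu_0^{(k)}\big\|=E\big\|(\mu_0^{(\infty)})^{[j]}-\mu_0^{(\infty)}\big\|\to0.\tag{5}$$

## IV. Estimation for Sources of Infinite Divergence

Call a source *regular* if its $\beta$-mixing coefficients decrease exponentially and $\mu_0^{(\infty)}\le C_0\pi$ a.s. for some constant $C_0$. Such a source is ergodic, and $I\le\ln C_0$. Regularity puts no restriction on the marginal. For example, a Markov chain is regular if its transition density with respect to $\pi$ is bounded above and away from zero.

Throughout this section, the source is regular and $\pi$ has a density. Let $P(c)$ be the stationary probability of the context $c$, and put
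$$\theta_t^{i,k}=\frac{\alpha2^i}{tP(c_t)+\alpha2^i},\qquad\bar\nu_t^{i,k}=(1-\theta_t^{i,k})\,\mu_t^{(k)}+\theta_t^{i,k}\,\eta.$$
Note that $\theta_t^{i,k}$ increases with $i$ and, for a fixed context, decreases with $t$.

**Lemma 3.**

1. If $l=O(\ell)$, then $\frac1n\sum_{t\le n}\ln f_l(X_t)=D_l+o_P(1)$.
2. Fix $k$, $\epsilon>0$ and a bounded measurable $r$. As $t\to\infty$,
$$\sup_{i\ge\epsilon\log_2t}\big|\nu_t^{i,k}(r)-\bar\nu_t^{i,k}(r)\big|\to0\quad\text{in probability.}$$

Fix $k$, and let $i\to\infty$ with $2^{i(k+1)}=o(n)$. Lemma 1 with (3), Lemma 3(1) and the ergodic theorem give, on letting $j\to\infty$,
$$\frac1n\ln g_n^{i,k}\ge D_i+I_k-o_P(1).\tag{6}$$
For $l=O(\ell)$, Lemmas 2 and 3(1) give
$$\frac1n\ln g_n(\{(i,k):i\le l\})\le D_l+I+o_P(1).\tag{7}$$

By (4), we can fix integers $d_n\to\infty$ with $d_n=o(\ell)$ and $D_{\ell+d_n}-D_{\ell-d_n}\to0$. Put $J=\lfloor\ell\rfloor+d_n$.

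The next lemma shows that orders $k$ and higher gain almost nothing from levels beyond $\ell/(k+1)$. This remains true if their predictions of the first $j$ bits are replaced by any other predictions.

**Lemma 4.** Let either $k\ge1$ and $l=\lfloor a\ell\rfloor$ with $\frac1{k+1}<a<1$, or $k=0$ and $l=J$. Fix $j\ge0$, put $b_t=s_j(X_t)$, and let $p_t$ be predictable probability vectors on $A_j$. Then, for any weights,
$$\frac1n\ln\sum_{i\ge0,\ k'\ge k}\omega_iw_{k'}\,g_n^{i,k'}\prod_{t=1}^n\frac{p_t(b_t)}{\nu_t^{i,k'}(b_t)}\le D_l+I+(1+D_J-D_l)\,o_P(1).$$
For $j=0$ the product equals one.

*Proof.* For $k\ge1$, call the time $t$ *crowded* if $N_t^{l,k}>2^l/\ell$. For $k=0$, no time is crowded. We first show that
$$\max_{t\le n}P(t\text{ is crowded})\to0.\tag{8}$$
Let $k\ge1$, and choose $\delta>0$ with $a(1+k(1-\delta))>1$. Call a cell of $A_l$ *light* if $f_l\le2^{\delta l}$ on it. By Markov's inequality and (4), the other cells have total $\pi$-mass at most $(D_l+1)/(\delta l\ln2)\to0$. So the event $L_t$ that all $k$ cells of $c_t$ are light has probability $1-o(1)$.

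For $u\le t-k$, the context $c_u$ is determined by $X_{-\infty}^{t-k-1}$. Given that past, the law of $X_{t-k}^{t-1}$ is at most $C_0^k\pi^k$. Hence
$$E[N_t^{l,k};L_t]\le k+nC_0^k\,2^{-(1-\delta)kl}=o(2^l/\ell),$$
and (8) follows.

Put $l_t=J$ at crowded times and $l_t=l$ otherwise, and let $\kappa=\alpha^{-1}\max(1/\ell,\,n2^{-J})\to0$. For $k'\ge k$, consider the probability density
$$\hat q(x)=q_t^{i,k'}(x)\,\frac{p_t(s_j(x))}{\nu_t^{i,k'}(s_j(x))}.$$
Take $n$ so large that $j\le l$. If $i\le l_t$, then $\hat q$ is constant on the cells of $A_{l_t}$.

If $i>l_t$, then $N_t^{i,k'}\le N_t^{l,k}\le\kappa\alpha2^{l_t}$. By (1), $\nu_t^{i,k'}(b)\ge2^{-j}/(1+\kappa)$ for every $b\in A_j$, and
$$\hat q(x)\le(1+\kappa)\,2^j\,p_t(s_j(x))\Big(1+N_t^{i,k'}(s_{l_t}(x))/\alpha\Big).$$
The right side is constant on the cells of $A_{l_t}$, and its integral is at most $(1+\kappa)(1+2^j\kappa)$.

Lemmas 2 and 3(1) now bound the left side of the assertion by
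$$D_l+I+o_P(1)+\frac1n\sum_{t\text{ crowded}}\ln^+\frac{f_J}{f_l}(X_t).$$
Crowdedness is predictable, $\mu_t\le C_0\pi$, and $\int\ln^+(f_J/f_l)\,d\pi\le D_J-D_l+1$. By (8), the last term has expectation $(1+D_J-D_l)\,o(1)$. ∎

Let $n\to\infty$ along a sequence for which
$$\psi(a)=\lim\,(D_\ell-D_{a\ell})\in[0,\infty]$$
exists for all $0<a<1$. By Helly's theorem, every sequence has such a subsequence. The function $\psi$ is nonincreasing. Define the *price of order $k$* by
$$\psi_0=0,\qquad\psi_k=\lim_{a\downarrow1/(k+1)}\psi(a)\quad(1\le k\le\infty).$$

**Theorem 1.** Let the source be regular with a marginal density, and let the weights be moderate. Suppose that
$$V_k=I_k-\psi_k,\qquad0\le k\le\infty,$$
has a unique maximizer $k^*$, and that $k^*<\infty$. If $k^*\ge1$, suppose also that $\psi$ is continuous at $1/(k^*+1)$. Then, along the given sequence, the posterior probability of order $k^*$ tends to one in probability, and
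$$E\big|\nu_{n+1}(r)-\mu_{n+1}^{(k^*)}(r)\big|\to0\tag{9}$$
for every bounded measurable $r$.

*Proof.* Put $G(S)=\frac1n\ln g_n(S)-D_\ell$. Call $S$ *negligible* if its posterior probability is $o_P(1)$.

*Step 1: the whole mixture.* If $k^*\ge1$, apply (6) to the model $(\lfloor a\ell\rfloor,k^*)$ and let $a\uparrow1/(k^*+1)$. If $k^*=0$, apply it to $(\lfloor\ell\rfloor-d_n,0)$. These models have weight $e^{-o(n)}$, so
$$G(\text{all models})\ge V_{k^*}-o_P(1).$$
Thus $S$ is negligible whenever $G(S)\le V+o_P(1)$ for a constant $V<V_{k^*}$.

*Step 2: low levels and high orders.* Since $V_\infty<V_{k^*}$, there is $\epsilon\in(0,1)$ with $I-\psi(\epsilon)<V_{k^*}$. By (7), the levels $i\le\epsilon\ell$ are negligible. Choose $K$ with $1/(K+1)<\epsilon$. By Lemma 4 with $j=0$ and $a=\epsilon$, the orders $k\ge K$ are negligible.

*Step 3: the first $j$ bits.* Fix $k<K$ and $j\ge1$, and put
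$$W_i=E\Big[(\theta_{n+1}^{i,k})^2\,\big\|(\mu_{n+1}^{(k)})^{[j]}-\eta\big\|^2\Big].$$
We claim that, uniformly in $i>\epsilon\ell$,
$$\frac1n\sum_{t=1}^n\ln\frac{\nu_t^{i,k}(b_t)}{\pi(b_t)}\le I_k-2W_i+o_P(1).\tag{10}$$
Fix $\delta>0$ and put $Y_t^i=\ln(\bar\nu_t^{i,k}(b_t)+\delta)$. Lemma 3(2), applied to the cells of $A_j$, gives $\ln\nu_t^{i,k}(b_t)\le Y_t^i+e_t/\delta$, where $e_t\ge0$ does not depend on $i$ and $Ee_t\to0$.

The $Y_t^i$ are uniformly bounded functions of $X_{t-k}^t$. By mixing, their average over $t\le n$ has variance $O(1/n)$. Chebyshev's inequality puts it within $o_P(1)$ of its mean simultaneously for all $i\le2\ell$. The same holds for $i>2\ell$, because then $|\bar\nu_t^{i,k}(b_t)-2^{-j}|\le1/(\alpha n)$.

It remains to bound the mean. We have $E\ln(\mu_t^{(k)}(b_t)/\pi(b_t))\le I_k$. The probability vector $(\bar\nu_t^{i,k}(b)+\delta)/(1+2^j\delta)$ on $A_j$ is within $2^j\delta$ of $\bar\nu_t^{i,k}$ in variation. Pinsker's inequality therefore gives
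$$E\big[Y_t^i-\ln\mu_t^{(k)}(b_t)\big]\le5\cdot2^j\delta-2E\big\|(\bar\nu_t^{i,k}-\mu_t^{(k)})^{[j]}\big\|^2\le5\cdot2^j\delta-2W_i.$$
The last step uses stationarity and the monotonicity of $\theta$ in $t$. Since $\delta$ is arbitrary, (10) follows.

*Step 4: the order.* In Lemma 4, let $p_t$ be the conditional law of $b_t$ given $b_{t-j}^{t-1}$, with $p_t=\pi$ for $t\le j$. Then $\frac1n\sum_t\ln(p_t(b_t)/\pi(b_t))\to I_{j,j}$ a.s. Combine Lemma 4 with (10), letting $a\downarrow1/(k+1)$ if $k\ge1$. For every nonrandom set $L$ of levels above $\epsilon\ell$, we obtain
$$G(L\times\{k\})\le V_k+(I-I_{j,j})-2\inf_{i\in L}W_i+o_P(1).\tag{11}$$
If $V_k=-\infty$, any real constant may stand in its place. Taking $j$ large shows that each order $k<K$ other than $k^*$ is negligible. This proves the first assertion.

*Step 5: the prediction.* Let $k=k^*$ and $\zeta=I-I_{j,j}+1/j$. By (11), the levels with $W_i\ge\zeta$ are negligible. Let $L$ be the set of the remaining levels above $\epsilon\ell$. Since $\theta$ increases with $i$,
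$$E\sup_{i\in L}(\theta_{n+1}^{i,k})^2\big\|(\mu_{n+1}^{(k)})^{[j]}-\eta\big\|^2=\sup_{i\in L}W_i\le\zeta.$$
By (5), it follows that $E\sup_{i\in L}\|\bar\nu_{n+1}^{i,k}-\mu_{n+1}^{(k)}\|\le\sqrt\zeta+\varepsilon_j$. The posterior concentrates on $L\times\{k^*\}$. For $0\le r\le1$, Lemma 3(2) therefore bounds the upper limit in (9) by $\sqrt\zeta+\varepsilon_j$. Let $j\to\infty$. ∎

## V. Examples

For ordinary densities, the prices can be read off from the tails. Suppose that the density of $\pi$ is nonincreasing near $0$, nondecreasing near $1$, and bounded in between. Let $T(u)$ be the total mass of the first and last cells of $A_u$. The Appendix shows that, for $l>i\to\infty$,
$$D_l-D_i=\ln2\sum_{u=i+1}^lT(u)+O(T(i)\ln l)+o(1).\tag{12}$$

**Example 2 (Student sources).** Take the normal reference of Example 1 and real data $Y_t$ whose transformed density has the shape just described. The extreme cells of $A_u$ form the set $\{|Y|>y\}$ with $y^2/2\sim u\ln2$. If
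$$y^2P(|Y_0|>y)\to2\gamma\in(0,\infty),$$
then (12) gives $\psi(a)=\gamma\ln(1/a)$ along the full sequence. For a regular source, the mixture therefore converges to the Markov approximation of order
$$k^*=\arg\max_k\{I_k-\gamma\ln(k+1)\},$$
whenever the maximizer is unique.

Student's law with two degrees of freedom has $\gamma=1/2$. Give it Markov signs as in Example 1, with flip probability $p\in(0,1)$. Then $I_k=(1-h_2(p))\ln2$ for $k\ge1$, where $h_2$ is the binary entropy in bits. The dependence is learned if $h_2(p)<1/2$ and ignored if $h_2(p)>1/2$. The thresholds are $p\approx0.11$ and $p\approx0.89$. If the data are multiplied by $\sqrt2$, then $\gamma=1$ and the dependence is ignored for every $p$.

**Example 3 (Cauchy sources).** For a Cauchy marginal and the normal reference, $T(u)$ is of order $u^{-1/2}$, so $\psi\equiv\infty$. Every regular source has $k^*=0$, and the predictions converge to the marginal. This proves the claim in Example 1.

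**Example 4 (Generic marginals).** The following is in the spirit of Freedman [13]. Let $U_m$ be the set of densities with $D_i-D_{2i/3}>m$ for some $i\ge m$. It is open in $L^1$. It is also dense: giving weight $\epsilon$ to the uniform law on the first cell of $A_i$ makes $D_i-D_{2i/3}\ge(\epsilon i/3-1)\ln2$.

For a density in the residual set $\bigcap_mU_m$, we have $D_\ell-D_{2\ell/3}\to\infty$ on a union of intervals $2^i\le n\le2^{i+1}$. By Theorem 1 applied to subsequences, $\nu_{n+1}(r)\to\pi(r)$ in mean on these intervals. Thus, for a generic marginal density, *no* dependent regular source is predicted with moderate weights.

**Example 5 (Test sources).** Let $\pi$ have a density. Put $r(x)=x-\int y\,d\pi(y)$, and let $0<\rho\le1/2$ and $k\ge1$. Interleave $k$ independent stationary Markov chains, each with transition density $1+\rho\,r(x)r(y)$ with respect to $\pi$. The result is a regular Markov source of order $k$ with marginal $\pi$ and $I\le\rho$. It satisfies
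$$\mu_t^{(k')}=\pi\quad(k'<k),\qquad\mu_t(r)=\rho\,\pi(r^2)\,r(X_{t-k})\quad(t>k).\tag{13}$$

## VI. On-Line Prediction

Proposition 1 requires $D_i$ to converge. The exact requirement is weaker.

**Theorem 2.** Let the weights be moderate, and let $\pi$ be a probability measure on $[0,1)$. The following are equivalent.

1. $\pi$ has a density and $D_{2i}-D_i\to0$.
2. Every source with marginal $\pi$ and $I<\infty$ is predicted in variation.
3. Every regular first-order Markov source with marginal $\pi$ is predicted.

*Proof.* Assume 1. Fix $k$, and put $i=\lfloor\ell/(2k+2)\rfloor$ and $J=\lceil2\ell\rceil$. Lemma 1 and (3) give
$$\frac1nE\ln g_n\ge\frac1nE\ln(\omega_iw_kg_n^{i,k})\ge D_i+I_{k,k}-o(1).$$
Since $J/i$ is bounded, $D_J-D_i\to0$. By Lemma 5 below, the average error in variation has upper limit at most $\sqrt{(I-I_{k,k})/2}$. Letting $k\to\infty$ proves 2. Clearly 2 implies 3.

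Assume 3. Since $\nu_t\ll\eta$, applying (2) to the i.i.d. source and to indicators of null sets shows that $\pi$ has a density. Suppose that $D_{2i}-D_i\not\to0$. As $(2/3)^2<1/2$, also $D_i-D_{2i/3}\not\to0$. By (4), there is $\delta>0$ such that $D_\ell-D_{2\ell/3}\ge\delta$ throughout infinitely many intervals $2^i\le n\le2^{i+1}$.

Take the source of Example 5 with $k=1$ and $\rho<\delta$. Along any subsequence of these $n$ on which $\psi$ exists, all prices of positive orders are at least $\delta>I$, so $k^*=0$. Theorem 1 gives $E|\nu_{n+1}(r)|\to0$ on these intervals. By (13), $E|\mu_{n+1}(r)|$ is a positive constant. Hence (2) fails, a contradiction. ∎

**Lemma 5.** Let $\pi$ have a density and $I<\infty$. For any weights and any level $J$, put $\kappa=n/(\alpha2^J)$. Then
$$\frac1n\sum_{t=1}^nE\|\nu_t-\mu_t\|\le\varepsilon_J+\kappa+\sqrt{\tfrac12\Big(\kappa+D_J+I-\tfrac1nE\ln g_n\Big)}.$$
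For a mixture of the levels $i\le J$ only, this holds with $\kappa=0$.

*Proof.* For $i>J$, (1) gives $q_t^{i,k}(x)\le1+N_t^{i,k}(s_J(x))/\alpha$, whose integral is at most $1+\kappa$. So there is a predictable level-$J$ probability histogram $\tilde\nu_t$, with density $\tilde q_t$, such that $\nu_t\le(1+\kappa)\tilde\nu_t$. In particular, $\|\nu_t-\tilde\nu_t\|\le\kappa$ and $\ln g_n\le n\kappa+\sum_t\ln\tilde q_t(X_t)$. Moreover,
$$E\ln\tilde q_t(X_t)=D_J+I(s_J(X_t);X_1^{t-1})-E\,D(\mu_t^{[J]}\|\tilde\nu_t)\le D_J+I-2E\|\mu_t^{[J]}-\tilde\nu_t\|^2.$$
Sum over $t$, and use Jensen's inequality and (5). If only levels $i\le J$ occur, take $\tilde\nu_t=\nu_t$. ∎

In the setting of Example 2, finite divergence requires finite variance. By (12), condition 1 of Theorem 2 already holds when $y^2P(|Y_0|>y)\to0$.

## VII. The Choice of Weights

Memory is lost because low orders can afford levels that high orders cannot. The weights can take this advantage away.

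**Theorem 3.** Let $\omega_i\propto\exp(-2^{\lambda i})$ with $\lambda>0$, let the positive weights $(w_k)$ be arbitrary, and fix $k\ge1$. Every ergodic Markov source of order $k$ with a marginal density and $I<\infty$ is predicted if and only if $\lambda\ge k+1$. In that case the prediction is in variation.

*Proof.* Let $\lambda\ge k+1$. Fix a large integer $d$, and put $i=\lfloor\ell/\lambda\rfloor-d$, $J=\lfloor\ell/\lambda\rfloor+d$ and $F=\prod_{t\le n}f_i(X_t)$.

For $m>J$, the density $q_t^{m,k'}$ is at most $2^{m-i}$ times its level-$i$ histogram. Lemma 2 with the weights $2^{-(m-i)}w_{k'}$ gives
$$\sum_{m>J,\ k'\ge0}2^{-(m-i)(n+1)}w_{k'}\,g_n^{m,k'}\le F\,e^{n(I+o_P(1))}.$$
Write $u=m-\lfloor\ell/\lambda\rfloor>d$. If $d$ is large, then for all such $m$,
$$\omega_m2^{(m-i)(n+1)}\le C'\exp\{-n(2^{\lambda(u-1)}-4u)\}\le e^{-n(I+2)},$$
where $C'$ is the normalizing constant of the weights. On the other hand, Lemma 1 gives $g_n\ge\omega_iw_0g_n^{i,0}\ge Fe^{-n}$ for large $n$. So the levels above $J$ have posterior probability $o_P(1)$. Since $J$ is nondecreasing in $n$, deleting these levels changes $\nu_1,\dots,\nu_n$ by $o(1)$ in average expected variation.

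Apply Lemma 5 with $\kappa=0$ to the renormalized mixture of the remaining levels. Its likelihood is at least $\omega_iw_kg_n^{i,k}$, and $2^{i(k+1)}\le2^{\lambda i}\le n2^{-\lambda d}$. By Lemma 1 and (3), its expected log-likelihood per letter is at least $D_i+I_k-\delta_d-o(1)$, where $\delta_d\to0$ as $d\to\infty$. Here $I_k=I$, and $D_J-D_i\to0$ by (4). The upper limit of the average error is thus at most $\sqrt{\delta_d/2}$. Let $d\to\infty$.

Now let $\lambda<k+1$. Choose $\frac1{k+1}<a'<a<\min(1,1/\lambda)$. Take a marginal from Example 2, and the order-$k$ source of Example 5 with $\rho<\gamma\ln(a/a')$. The model $(\lfloor a\ell\rfloor,0)$ has weight $e^{-o(n)}$, so (6) gives $\frac1n\ln g_n\ge D_{a\ell}-o_P(1)$.

Since $D_{a\ell}-D_{a'\ell}\to\gamma\ln(a/a')>I$, (7) and Lemma 4 show that the levels up to $a'\ell$ and the orders $k$ and higher are negligible. By Lemma 3(2) and (13), $\nu_{n+1}(r)$ is within $o_P(1)$ of the interval between $0$ and $\eta(r)$. But $\mu_{n+1}(r)$ has a fixed law and takes both signs with positive probability. Hence (2) fails. ∎

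No finite $\lambda$ protects all orders. Steeper weights do, and they also remove the assumptions of ergodicity and finite information. By Proposition 1, they keep the known guarantee at finite divergence.

**Theorem 4.** Let $\omega_i=w_i\propto\exp(-2^{i^3})$. Then (2) holds for every stationary source and every uniformly continuous $r$. If $\mu_0^{(\infty)}\ll\eta$ a.s., the source is predicted in variation.

*Proof.* Let $J$ be the largest integer with $2^{J^3+2J^2}\le n$. Thus $\ln n$ is of order $J^3$.

*Step 1: four groups of models.* Since $2^{(J+2)^3}\ge n2^{(J+1)^2}$, the models with $\max(i,k)\ge J+2$ have total weight $O(\exp(-n2^{(J+1)^2}))$. For $t\le n$ we have $g_t^{i,k}\le(1+n/\alpha)^n$ and $g_t\ge\omega_0$. So the posterior probability of these models is uniformly $o(1)$.

Split the others into the four groups $U\times V$, where each of $U,V$ is $\{0,\dots,J\}$ or $\{J+1\}$. Up to $o(1)$, $\nu_t$ is a convex combination of the predictions of the four renormalized mixtures. It suffices to treat one of these, say $\nu_t'$. Let $(i,k)$ be the largest model of its group, so that $i,k\in\{J,J+1\}$. Contexts and counts $N_t$ now refer to this model. There are $S=2^{ik}$ contexts.

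*Step 2: the group follows the empirical frequencies.* Given $X_1^k$, the group is a mixture, with some mixing measure $\Pi$, of transition densities $h(x|c)$ as in Lemma 1. The largest model has weight at least $\omega_Jw_J2^{-ik}$ in $\Pi$, because its likelihood at time $k$ is $1$ and the others are at most $2^{ik}$. Put $L_t(h)=\prod_{k<u<t}h(X_u|c_u)$. By Lemma 1, for $k<t\le n$,
$$\int L_t\,d\Pi\ge e^{-R}\max_hL_t(h),\qquad R=O(2^{J^3}).$$
The posterior $d\Pi_t\propto L_t\,d\Pi$ therefore satisfies
$$\int\ln\frac{\max L_t}{L_t(h)}\,d\Pi_t(h)=\ln\frac{\max L_t}{\int L_t\,d\Pi}-D(\Pi_t\|\Pi)\le R.$$

At most $S+k=o(n)$ times have $N_t=0$, and we omit them from all sums. At the other times, let $\hat P_t$ be the level-$i$ empirical histogram of the $N_t$ earlier successors of $c_t$. The last integrand is at least $N_tD(\hat P_t\|h(\cdot|c_t))$. Convexity and Pinsker's inequality give $\|\nu_t'-\hat P_t\|\le\sqrt{R/(2N_t)}$. Each context produces each value of $N_t$ at most once, so
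$$\frac1n\sum_t\|\nu_t'-\hat P_t\|\le\sqrt{2RS/n}\to0.$$

*Step 3: the empirical frequencies predict.* Let $\bar P_t$ be the average of $(\mu_u^{(\infty)})^{[i]}$ over the same $N_t$ times $u$. Consider the vector of all context–cell counts minus their compensators with respect to the infinite past. It is a martingale. By Doob's inequality, its maximal Euclidean norm $M^*$ up to time $n$ satisfies $E(M^*)^2\le4n$. We have $\|\hat P_t-\bar P_t\|\le2^{i/2}M^*/N_t$ and $\sum_t1/N_t\le S(1+\ln n)$. Since $2^iS=n^{o(1)}$, it follows that $\frac1n\sum_tE\|\hat P_t-\bar P_t\|\to0$.

Write $|\sigma|$ for $|\sigma(r)|$, with $0\le r\le1$, to prove the first assertion, and for $\|\sigma\|$ to prove the second. Fix $j$. Let $\tau_t$ be the level-$j$ histogram of the conditional law of $X_t$ given $s_j(X_{t-j}),\dots,s_j(X_{t-1})$. The quantities
$$E|\tau_0-\mu_0^{(\infty)}|^2,\qquad E|(\mu_0^{(\infty)})^{[i]}-\mu_0^{(\infty)}|^2,\qquad E|\mu_t-\mu_t^{(\infty)}|^2\tag{14}$$
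tend to zero as $j$, $i$ and $t$, respectively, tend to infinity. In the first case this follows from martingale convergence and uniform continuity. In the second it follows from martingale convergence of the conditional densities in $L^1(P\times\eta)$.

Once $J\ge j$, the equality $c_u=c_t$ implies $\tau_u=\tau_t$. Apply Hardy's inequality $\sum_N(\frac1N\sum_{v\le N}e_v)^2\le4\sum_ve_v^2$ within each context. This gives
$$\sum_{t\le n}|\bar P_t-\tau_t|^2\le4\sum_{u\le n}\big|(\mu_u^{(\infty)})^{[i]}-\tau_u\big|^2.$$
Take expectations and divide by $n$. Letting $n\to\infty$ and then $j\to\infty$, (14) gives $\frac1n\sum_tE|\bar P_t-\mu_t|\to0$. ∎

## VIII. Concluding Remarks

At infinite divergence, the tails of the marginal put a lasting price on the memory of histogram weighting. We computed this price, found exactly when it vanishes, and showed that the weights can remove it.

The results concern the rule (1) and equiprobable dyadic cells, rather than arbitrary universal codes and partitions. Theorem 1 does not cover ties between orders, or sources whose extreme values occur in clusters. Theorems 3 and 4 also leave open the slowest growth of $\ln(1/\omega_i)$ that works for all sources. It lies between $2^{\lambda i}$ and $2^{i^3}$.

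## Appendix: Auxiliary Estimates

*Proof of Lemma 1.* Let $m=2^i$. Suppose that a context has $N$ successors, $N_b$ of them in the cell $b$. The rule (1) gives their sequence of cells the probability
$$\frac{\prod_b\prod_{v<N_b}(v+\alpha)}{\prod_{v<N}(v+\alpha m)}\ge\frac{\prod_bN_b!}{N!}\cdot\frac{\alpha^m}{\binom{N+m}m\prod_b(N_b+1)}.$$
The first factor is at least $\prod_bp_b^{N_b}$ for every probability vector $p$. The second is at least $(\alpha/e)^m(1+N/m)^{-2m}$. Sum the logarithms over the $m^k$ contexts and use concavity. ∎

*Proof of Lemma 3.* For part 1, put $\phi=\max(\ln f_l,-2\ln n)$. With probability at least $1-1/n$, we have $\phi(X_t)=\ln f_l(X_t)$ for all $t\le n$. Also $|E\phi(X_0)-D_l|\le n^{-2}$. Since $|\phi|=O(\ell)$, mixing gives the average of the $\phi(X_t)$ a variance of order at most $\ell^2/n$.

For part 2, let $|r|\le1$. If $i>2\log_2t$, both measures are within $1/(\alpha t)$ of $\eta$. For the other levels, let $r_i$ be the cellwise $\eta$-average of $r$. Then
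$$\nu_t^{i,k}(r)=\frac{\sum_{k<u<t}1\{c_u=c_t\}\,r_i(X_u)+\alpha2^i\eta(r)}{N_t^{i,k}+\alpha2^i}.$$
Split the times $u$ into residue classes modulo $d=\lceil\ln^2t\rceil$. Within a class, the joint law of the blocks $X_{u-k}^u$ is within $t\beta(d-k)$ in variation of the product law, and $dt\beta(d-k)\to0$.

Fix a context $c$ and put $y=tP(c)$. Under the product law, Bernstein's inequality shows that the class sum of $1\{c_u=c\}r_i(X_u)$ deviates from its mean by more than $(1+\sqrt y)\ln^2t$ with probability at most $2\exp(-\frac14\ln^2t)$. The same holds with $1$ in place of $r_i$. The number of classes, levels and contexts is polynomial in $t$. Hence, with probability tending to one, simultaneously for all these levels and contexts, the numerator and denominator above are within $(1+\sqrt y)\ln^5t$ of
$$y\,E[r_i(X_0)\mid c_0=c]+\alpha2^i\eta(r)\qquad\text{and}\qquad y+\alpha2^i.$$
For $2^i\ge t^\epsilon$ this error is $o(y+\alpha2^i)$, uniformly in $y$.

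Finally, $r_i\to r$ $\pi$-a.s., because $\pi\ll\eta$. Dominated convergence for conditional expectations gives $E[r_i(X_0)\mid c_0]\to\mu_0^{(k)}(r)$ a.s. as $i\to\infty$. Stationarity completes the proof. ∎

*Proof of (12).* Split $D_l-D_i=\int\ln(f_l/f_i)\,d\pi$ over the cells of $A_i$. Each contribution is nonnegative. A fixed middle interval with dyadic endpoints, on which the density is bounded, contributes $o(1)$ by martingale convergence.

Near $0$, let $m_0\ge m_1\ge\cdots$ be the masses of successive cells. Cell $v\ge1$ contributes at most $m_v\ln(m_{v-1}/m_v)\le m_{v-1}-m_v$. These terms sum to at most $m_0$.

On the first cell $B$, put $u(x)=\min(l,\lfloor\log_2(1/x)\rfloor)$. Monotonicity gives $f_l/f_i\le2^{u-i+1}$ almost everywhere on $B$. In the other direction, Jensen's inequality gives
$$\int_B\ln\frac{2^{u-i}f_i}{f_l}\,d\pi\le m_0\ln\int_B2^u\,d\eta\le m_0\ln(l-i+1).$$
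So $B$ contributes $\ln2\int_B(u-i)\,d\pi+O(m_0\ln l)$, and $\int_B(u-i)\,d\pi=\sum_{v=i+1}^l\pi([0,2^{-v}))$. The right end is symmetric. ∎
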